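# Message-Passing Networks Reach the Low-Degree Limit of Node Classification on Sparse Block Models at Almost Every Label Fraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semi-supervised node classification on the stochastic block model (SBM) with bounded average degree. The number of communities, their proportions and the connectivity matrix are fixed and known, and all entries of that matrix are positive. Each label is revealed with probability $\eta$. For almost every $\eta$, we prove that there is $c>0$ such that no polynomial of degree $n^c$ in the adjacency matrix has asymptotically smaller mean squared error than belief propagation run for a large constant number of layers. The coefficients may depend arbitrarily on the revealed labels and the node features. A matching upper bound determines the limiting low-degree error exactly. For diverging degree $n^{o(1)}$, the same formula holds at all but countably many $\eta$. The lower bound also covers graph convolutional networks (GCNs) of any width whose linear readout is trained by gradient descent on the squared loss, subject to polynomial limits on the receptive field and the number of steps. We obtain the sharp label fraction that these estimators need for any target error, including in models where exhaustive search does far better. The proof shows that a constant number of extra levels of the limiting tree offsets a doubling of the degree.

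## 1 Introduction

Graph neural networks classify nodes by spreading a few known labels along the edges of a graph. A basic theoretical question is *how accurate such a network can be with a given number of labels*, and *whether more depth, width or training can improve on that accuracy*.

Anonymous (2026) answers the first question for the symmetric SBM with diverging degrees. There, a single-layer GCN with sufficiently many pure-noise features and one gradient step reaches the information-theoretic limits, provided that a typical node has many labeled neighbors. That work leaves open the role of depth in other regimes and the case of unbalanced communities.

We consider bounded average degree, where a node has only $O(1)$ labeled neighbors. Here the information-theoretic limit can be the wrong benchmark, because exhaustive search may succeed where message passing fails. Statistical physics predicts that belief propagation (BP) marks the limit of efficient inference, and that its accuracy can jump at a critical label fraction (Decelle et al., 2011; Zhang et al., 2014).

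BP is optimal among rules that read a bounded neighborhood, but a trained network is not such a rule. Its weights depend on the neighborhoods of all labeled nodes, and with high-dimensional features they can store information about individual nodes. The trained GCN of Anonymous (2026) is instead a *polynomial* in the adjacency matrix, whose degree grows with depth and training time. Low-degree polynomials are also a standard model of efficient estimation (Schramm & Wein, 2022). We therefore ask **(i)** what error they can reach, and **(ii)** whether a network of constant depth already reaches it.

Our contributions, for a fixed SBM with positive connectivity matrix, are as follows.

- For almost every $\eta$, the residual of BP is asymptotically orthogonal to all polynomials of degree $n^c$. The same holds for a larger class that includes trained readouts on nonlinear local embeddings (Theorem 4.1).
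- At these $\eta$, the low-degree mean squared error converges to that of BP (Theorem 4.2). This gives a sharp label threshold for every target error (Corollary 4.3).
- This limit can be close to the error of random guessing while the Bayes error is close to zero (Proposition 4.4).
- We deduce a bound on classification accuracy for light-tailed scores, and a lower bound for the SBM without labels (Corollaries 4.5 and 4.6).

These are unconditional theorems about the stated classes. They do not prove hardness for all polynomial-time algorithms.

### 1.1 Detailed Comparison with Prior Work

**Relation to analyses of graph networks and local algorithms.** Anonymous (2026) and Wang & Wang (2024) study GCNs in regimes where the statistical limit is efficiently attainable. Baranwal et al. (2023) identify the optimal local architecture on sparse contextual SBMs, and Baranwal (2026) studies the value of additional layers. Kanade et al. (2016) and Mossel & Xu (2016) analyze local algorithms with side information. For two symmetric communities, BP with side information is Bayes optimal (Yu & Polyanskiy, 2023). Our bound applies to nonlocal estimators and does not require BP to be Bayes optimal.

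**Relation to low-degree lower bounds.** Following Hopkins & Steurer (2017), Sohn & Wein (2025) and Chin et al. (2025) prove that polynomials of degree $n^c$ achieve only trivial error below the Kesten–Stigum threshold in the unlabeled SBM. Huang & Mossel (2025) prove an analogous statement for broadcasting on trees. In these settings BP learns nothing. Montanari & Wein (2025) do treat a nontrivial error: they match polynomials of *constant* degree with approximate message passing in rank-one matrix estimation. Azar & Nadler (2024) give low-degree bounds for a semi-supervised Gaussian testing problem. To our knowledge, the low-degree error at growing degree was not known in any sparse SBM where it lies strictly between the Bayes error and the trivial error.

We borrow three ideas. Dual certificates that depend on the hidden labels come from Sohn & Wein (2025). Induction on how a monomial splits among subtrees comes from Huang & Mossel (2025). Revealing a few extra labels to control posterior correlations goes back at least to Montanari (2008). The new steps are a certificate built from a resampled copy of the labels, the recursions (A.3)–(A.4) that it yields, and a degree-preserving reduction from the graph to the tree.

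### 1.2 Notations

We write $e_a$ for the standard basis vectors of $\mathbb R^K$, $|\cdot|$ for Euclidean norm or cardinality, and $\|f\|=(\mathbb E|f|^2)^{1/2}$. Limits are taken as $n\to\infty$ with the model fixed.

## 2 Semi-Supervised Node Classification on the Sparse SBM

**Stochastic block model.** Fix $K\ge2$, a probability vector $\nu$ with positive entries, and a symmetric $K\times K$ matrix $B$ with entries in $[b_-,b_+]\subset(0,\infty)$. Put $\beta=b_+/b_-$. The labels $\sigma_1,\dots,\sigma_n$ are i.i.d. with law $\nu$. Given the labels, the edges $A_{uv}$, $u<v$, are independent Bernoulli variables with means $B_{\sigma_u\sigma_v}/n$.

**Observations.** Given the labels, each node $v$ receives an observation $y_v$, independently of the other nodes and of the graph. It has two independent parts:

- the label $\sigma_v$, revealed with probability $\eta$;
- an attribute with a fixed law $Q_{\sigma_v}$.

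We assume that $Q_a\ge\alpha_0Q_*$ for all $a$, for some $\alpha_0>0$ and some probability law $Q_*$. This covers absent attributes, non-informative attributes and nondegenerate Gaussian mixtures. Let $\ell_v(a)$ be the likelihood of $y_v$ under label $a$.

Estimators may also use any random object $X$ independent of $(\sigma,A,y)$, such as random weights or Gaussian node features of any dimension. By symmetry we consider node 1. For a class $\mathcal F$ of $\mathbb R^K$-valued scores, put
$$\mathrm{MMSE}(\mathcal F)=\inf_{f\in\mathcal F}\|f-e_{\sigma_1}\|^2 .$$

**The limiting tree.** The root $o$ has a label with law $\nu$. A node with label $a$ has $\mathrm{Poisson}(B_{ab}\nu_b)$ children with label $b$, independently over $b$. Nodes receive observations as above, and $T_m$ denotes level $m$.

The *environment* $\omega$ consists of the tree and all its observations. Let $g=g(\omega)=\mathbb E[e_{\sigma_o}\mid\omega]$, and let $g^{(L)}$ be the posterior given the environment on levels $0,\dots,L$. Define
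$$M_L(\eta)=\|e_{\sigma_o}-g^{(L)}\|^2,\qquad M(\eta)=\|e_{\sigma_o}-g\|^2,\qquad \varepsilon_L=\|g-g^{(L)}\|.$$
By martingale convergence, $\varepsilon_L^2=M_L(\eta)-M(\eta)\to0$. The function $M$ is nonincreasing.

We call $\eta\in[0,1)$ **regular** if
$$\liminf_{s\downarrow0}\frac{M(\eta)-M(\eta+s)}{s}<\infty .$$
A monotone function is differentiable almost everywhere, so almost every $\eta$ is regular.

## 3 Graph Neural Networks as Estimators

**The BP network.** Each directed edge carries a probability vector. Start from $\hat g^{(0)}_{v\to u}(a)\propto\nu_a\ell_v(a)$ and iterate
$$\hat g^{(t+1)}_{v\to u}=\mathrm{softmax}\Big(\log\nu+\log\ell_v-B\nu+\sum_{w\ne u}A_{vw}\log\big(B\hat g^{(t)}_{w\to v}\big)\Big),$$
with entrywise logarithms. The output $\hat g_v^{(L)}$ uses all neighbors in the last layer. This is a sum-aggregation network of width $K$ and depth $L$. On a tree-like neighborhood it computes $g^{(L)}$, so its error tends to $M_L(\eta)$ by Lemma B.3.

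**Low-degree scores.** Let $\mathrm{Poly}_D$ consist of the square-integrable scores whose coordinates are polynomials of degree at most $D$ in $A$. The coefficients are arbitrary measurable functions of $(y,X)$.

**Low-order scores.** A *pattern* consists of sets $S_0\subseteq S\subseteq[n]$ and a graph $G$ on $S$. It *occurs* if $A$ induces $G$ on $S$ and no edge joins $S_0$ to $[n]\setminus S$. A function has *order at most $D$* if it is a linear combination of indicators of patterns with $|S|\le D$, again with coefficients depending on $(y,X)$. Let $\mathcal P_D$ consist of the square-integrable scores of order at most $D$. Three properties follow from the definition.

1. $\mathrm{Poly}_D\subseteq\mathcal P_{2D}$. For a monomial, take $S$ to be its vertex set and $S_0=\emptyset$.
2. Orders add under products. The intersection of two patterns is a disjoint union of patterns on $(S\cup S',S_0\cup S_0')$.
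3. Any function of the radius-$L$ neighborhood of a node has order at most $s$ if it is set to zero when that neighborhood has more than $s$ nodes. Take $S$ to be the neighborhood and $S_0$ its nodes at distance less than $L$. The truncation affects a given node with probability at most $(1+b_+)^L/s$.

**Trained GCNs.** Let $Z$ be an embedding matrix of any width whose entries have order at most $s$. Let $\mathcal L$ be the labeled set and $Y_{\mathcal L}$ its one-hot labels. Train a readout from $W_0=0$ by
$$W_{t+1}=W_t-\gamma_t\big[Z_{\mathcal L}^\top(Z_{\mathcal L}W_t-Y_{\mathcal L})+\lambda W_t\big],$$
where $\gamma_t$ and $\lambda$ do not depend on $A$. By property 2, the scores $ZW_T$ have order at most $2Ts$.

For $Z=A^LX$ the order is at most $4LT$. The case $T=1$ is the estimator of Anonymous (2026), up to a positive scalar. By property 3, $Z$ may also be the truncated output of a local network with arbitrary activations or attention, whose weights do not depend on $A$.

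## 4 Main Results

All results concern the model of Section 2. We first identify the low-degree error, and then turn to label thresholds and further consequences.

### 4.1 The Exact Low-Degree Error

**Theorem 4.1 (Low-order scores cannot correct BP).** *Let $\eta$ be regular. There is $c>0$, depending only on the model and $\eta$, such that for every fixed $L$,*
$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal P_{n^c},\ \|f\|\le1}\ \Big|\mathbb E\big\langle f,\ e_{\sigma_1}-\hat g_1^{(L)}\big\rangle\Big|\le\varepsilon_L .$$

*Proof.* See Appendix A.1. □

**Theorem 4.2 (The low-degree error equals the BP error).** *Let $D_n\to\infty$.*

*(a) If $\eta$ is regular and $D_n\le n^c/2$, with $c$ from Theorem 4.1, then*
$$\lim_{n\to\infty}\mathrm{MMSE}(\mathrm{Poly}_{D_n})=\lim_{n\to\infty}\mathrm{MMSE}(\mathcal P_{D_n})=M(\eta).$$
*Moreover, any $f_n\in\mathcal P_{n^c}$ whose error tends to $M(\eta)$ satisfies $\lim_{L}\limsup_n\|f_n-\hat g_1^{(L)}\|=0$.*

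*(b) If $\eta\in[0,1)$ is arbitrary and $D_n=n^{o(1)}$, all limit points of both errors lie in $[M(\eta+),M(\eta)]$. In particular, both converge to $M(\eta)$ for all but countably many $\eta$.*

*Proof.* See Appendix A.2. □

We make two comments.

(1) No symmetry among the communities is required, and the model may lie on either side of the Kesten–Stigum threshold. BP may have several fixed points. Low-degree estimation selects the one that BP reaches from the observations alone.

(2) In part (a), the optimizer is unique in the limit. A low-order score can match BP only by computing the same prediction.

### 4.2 The Sharp Label Threshold

For $\epsilon\in(0,1)$, let $\eta_*(\epsilon)=\inf\{\eta:M(\eta)<\epsilon\}$.

**Corollary 4.3.** *If $\eta>\eta_*(\epsilon)$, a BP network of some fixed depth has limiting error below $\epsilon$. If $\eta<\eta_*(\epsilon)$, there is $c>0$ such that $\liminf_n\mathrm{MMSE}(\mathcal P_{n^c})\ge\epsilon$.*

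*Proof.* See Appendix A.2. □

No regularity assumption is needed here. The next example shows that the threshold is in general not a statistical one.

**Proposition 4.4 (A nearly maximal gap).** *Let $K$ be a sufficiently large constant, let $\nu$ be uniform, let $B_{ab}=K^{3/2}(1+\mathbb 1\{a=b\})$, and assume there are no attributes.*

*(a) If $\eta\le\log K/(8\sqrt K)$, then $M(\eta)\ge1-\log K/(4\sqrt K)$.*

*(b) If $\eta\ge12\log K/\sqrt K$, then $M(\eta)\le2/K$.*

*(c) For every fixed $\eta>0$, exhaustive search misclassifies at most a fraction $CK^{-1/4}\sqrt{\log K}$ of the nodes with probability $1-o(1)$, where $C$ is an absolute constant.*

*Proof.* See Appendix A.3. □

### 4.3 Classification Accuracy and the Unlabeled Model

The accuracy of $\arg\max\hat g_1^{(L)}$ tends to $\mathbb E\max_ag_a$ as $n\to\infty$ and then $L\to\infty$. Light-tailed scores cannot exceed this value.

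**Corollary 4.5.** *Let $\eta$ be regular, and let $f_n\in\mathcal P_{D_n}$ with $D_n=o(n^c)$. Assume $\sup_n\mathbb Ee^{\gamma|f_n|}<\infty$ for some $\gamma>0$. For every continuous map $\varphi$ from $\mathbb R^K$ to probability vectors,*
$$\limsup_n\mathbb E\,\varphi(f_n)_{\sigma_1}\le\mathbb E\max_ag_a .$$
*The same bound holds for $\mathbb P(\arg\max f_n=\sigma_1)$ if no subsequential limit law of $f_n$ puts mass on ties.*

The matrix $\Gamma(\eta)=\mathbb E[gg^\top]$ is nondecreasing in the positive semidefinite order, by Jensen's inequality. Hence $\Gamma(0+)$ exists.

**Corollary 4.6.** *Suppose there are no revealed labels and no attributes. Every sequence of real-valued $f_n$ of order $n^{o(1)}$ satisfies*
$$\liminf_n\mathbb E\big(f_n-\mathbb 1\{\sigma_1=\sigma_2\}\big)^2\ge|\nu|^2-\|\Gamma(0+)\|_F^2 .$$

*Proofs.* See Appendix A.4. □

The last bound is the pairwise error of BP with an infinitesimal label fraction. It remains valid above the Kesten–Stigum threshold. We do not prove a matching upper bound without labels.

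**Practical interpretation.** At a regular label fraction, the trained GCNs of Section 3 with $2Ts\le n^c$ cannot improve on the squared error of BP, whatever their width. Within this class, an error below $M(\eta)$ requires more information, such as additional labels.

## 5 Conclusion

On bounded-degree SBMs with positive connectivity, and at almost every label fraction, a width-$K$ network of large constant depth comes arbitrarily close to the best error of degree-$n^c$ polynomials. Our exponent $c$ is not explicit, and it may deteriorate near a jump of $M$. Natural next steps are to reach degree $n^{1-o(1)}$, to allow zero entries in $B$, and to remove the tail condition from Corollary 4.5.

## Appendix

Appendix A proves the main results. Appendix B contains three auxiliary lemmas.

## A Proofs of the Main Results

### A.1 Proof of Theorem 4.1

We first prove a low-degree bound on the tree and then transfer it to the graph.

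**The posterior on the tree.** Let $\mathsf P$ be the law of $\omega$. For a node $w$, let $\omega_w$ be the environment of its subtree and put $g_w=g(\omega_w)$. Let $\mu_w$ be the law of the labels in that subtree given $\omega_w$, when $w$ is treated as a root with prior $\nu$.

By Bayes' rule, the law of $\omega$ given $\sigma_o=b$ is $\nu_b^{-1}g(\omega)_b\,\mathsf P(d\omega)$. Hence, given $\sigma_v=a$, the pairs $(\sigma_w,\omega_w)$ over the children $w$ of $v$ form a Poisson process whose intensity at $(b,\omega')$ is
$$B_{ab}\,g(\omega')_b\,\mathsf P(d\omega'). \tag{A.1}$$
Consequently, given $\omega$ and the labels on levels $0,\dots,m$, the labelings of the subtrees at $w\in T_{m+1}$ are independent. If the parent $p(w)$ has label $a$, the subtree at $w$ has law $\mu_w^a$, where
$$\frac{d\mu_w^a}{d\mu_w}=\frac{B_{a\sigma_w}}{(Bg_w)_a}\in[\beta^{-1},\beta]. \tag{A.2}$$

For a node $v$, put $\pi_v(a)=\mathbb P(\sigma_v=a\mid\omega)$ and $q_v(a)=\mathbb E[e_{\sigma_o}\mid\omega,\sigma_v=a]$. Define
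$$J_v=\sum_a\pi_v(a)\,|q_v(a)-g|^2,\qquad \kappa_m=\mathbb E\sum_{v\in T_m}J_v .$$
Thus $J_v$ is the drop in the conditional error at the root when $\sigma_v$ is revealed. Since $\eta$ is regular, Lemma B.1 gives $\kappa_m\to0$.

**Two recursions.** Let $\mathcal V(R,D)$ be the span of the functions of at most $D$ labels on level $R$. It contains the constants. Let $\rho_{R,D}(\omega)\in[0,1]$ be the squared norm of the coordinatewise projection of $e_{\sigma_o}-g$ onto $\mathcal V(R,D)$ in $L^2(\mathbb P(\cdot\mid\omega))$. Put $\delta(R,D)=\mathbb E\rho_{R,D}$.

We claim that there are a constant $C$, independent of $m$, and finite constants $\Theta_m\ge1$ such that for all integers $m,R,D\ge0$,
$$\delta(R+m+1,\,D)\le C\kappa_m\,\delta(R,D)+\Theta_m\,\delta(R,D)^2, \tag{A.3}$$
$$\delta(R+m+1,\,2D+1)\le C\kappa_m+\Theta_m\,\delta(R,D). \tag{A.4}$$

*Step 1: one subtree.* Fix $\omega$. For $w\in T_{m+1}$, let $\mathcal V_w$ be the space $\mathcal V(R,D)$ of the subtree at $w$, and put $\rho_w=\rho_{R,D}(\omega_w)$. For labels $a,a'$, decompose in $L^2(\mu_w^{a'})$
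$$\frac{d\mu_w^a}{d\mu_w^{a'}}-1=u_w^{a,a'}+z_w^{a,a'},\qquad u_w^{a,a'}\in\mathcal V_w,\quad z_w^{a,a'}\perp\mathcal V_w .$$
Both terms have mean zero, because $\mathcal V_w$ contains the constants. The density is at most $\beta^2$, so the left side has squared norm at most $\beta^2$.

For $H\in\mathcal V_w$, (A.2) gives
$$|\mu_w^a(H)-\mu_w(H)|=\frac{\big|\mu_w\big(H\,\langle B_{a\cdot},e_{\sigma_w}-g_w\rangle\big)\big|}{(Bg_w)_a}\le\beta\sqrt{K\rho_w}\,\|H\|_{L^2(\mu_w)} .$$
Apply this to both $a$ and $a'$, and use $\mu_w\le\beta\mu_w^{a'}$. The norm of $u_w^{a,a'}$ is the supremum of $\mu_w^a(H)-\mu_w^{a'}(H)$ over unit vectors $H\in\mathcal V_w$. With $C_0=4K\beta^3$ and norms in $L^2(\mu_w^{a'})$, we obtain
$$\|u_w^{a,a'}\|^2\le C_0\rho_w,\qquad \|u_w^{a,a'}\|^2+\|z_w^{a,a'}\|^2\le C_0. \tag{A.5}$$

*Step 2: resampling.* Let $\tau,\tau'$ be two labelings of levels $0,\dots,m$. Write $u_w,z_w$ for the functions above with $a=\tau_{p(w)}$ and $a'=\tau'_{p(w)}$. For any function $H$ of the labels on level $R+m+1$,
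$$\mathbb E[H\mid\omega,\tau]=\mathbb E\Big[H\prod_{w\in T_{m+1}}(1+u_w+z_w)\ \Big|\ \omega,\tau'\Big].$$
Suppose $H$ is a product of single-node indicators, and expand the product over $w$. Each resulting expectation factorizes over subtrees. It vanishes if it contains $z_w$ for a subtree in which $H$ has at most $D$ factors.

If $H$ has at most $D$ factors in total, no term containing a $z_w$ survives. If $H$ has at most $2D+1$ factors, at most one subtree holds more than $D$ of them, so no term containing two $z_w$ survives. For $S\subseteq T_{m+1}$, define accordingly
$$\Psi_S^{\tau,\tau'}=\prod_{w\in S}u_w\quad\text{for (A.3)},\qquad \Psi_S^{\tau,\tau'}=\prod_{w\in S}u_w+\sum_{w\in S}z_w\prod_{w'\in S\setminus\{w\}}u_{w'}\quad\text{for (A.4)}.$$
By linearity, $\mathbb E[H\mid\omega,\tau]=\sum_S\mathbb E[H\Psi_S^{\tau,\tau'}\mid\omega,\tau']$ for every $H$ in the respective space and every $\tau'$.

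Now let $\tau'$ be the true labeling, and average over $\tau$:
$$U_S=\sum_\tau\mathbb P(\tau\mid\omega)\,(e_{\tau_o}-g)\,\Psi_S^{\tau,\tau'} .$$
Then $\mathbb E[H(e_{\sigma_o}-g)\mid\omega]=\mathbb E[H\sum_SU_S\mid\omega]$ for all such $H$. Thus $e_{\sigma_o}-g$ and $\sum_SU_S$ have the same projection.

We have $U_\emptyset=0$. Given $(\omega,\tau')$, the $U_S$ are mutually orthogonal, since the subtrees are independent and all $u_w,z_w$ have mean zero. The squared norm of the projection is therefore at most $\sum_{S\ne\emptyset}\mathbb E[|U_S|^2\mid\omega]$.

*Step 3: singletons.* Let $v=p(w)$. The function $\Psi_{\{w\}}^{\tau,\tau'}$ depends on $\tau$ only through $\tau_v$, so
$$U_{\{w\}}=\sum_a\pi_v(a)\,(q_v(a)-g)\,\Psi_{\{w\}}^{a,\tau'_v}.$$
Also $\sum_a\pi_v(a)|q_v(a)-g|\le\sqrt{J_v}$. By Minkowski's inequality and (A.5), $\mathbb E[|U_{\{w\}}|^2\mid\omega]$ is at most $C_0J_v\rho_w$ in the first case and $C_0J_v$ in the second. Lemma B.2 now gives the first terms of (A.3) and (A.4), with $C=C_0b_+\beta^2$.

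*Step 4: larger sets.* We have $\sum_\tau\mathbb P(\tau\mid\omega)|e_{\tau_o}-g|\le1$, and the summands of $\Psi_S^{\tau,\tau'}$ are orthogonal. Hence, in the two cases, $\mathbb E[|U_S|^2\mid\omega]$ is at most
$$C_0^{|S|}\prod_{w\in S}\rho_w\qquad\text{and}\qquad 2C_0^{|S|}\sum_{w\in S}\ \prod_{w'\in S\setminus\{w\}}\rho_{w'} .$$
Given the tree and its labels down to level $m+1$, the $\rho_w$ are independent with means at most $\delta(R,D)/\min_a\nu_a$. Put $\theta=2C_0/\min_a\nu_a$. For $|S|\ge2$, the two bounds have conditional means at most $\theta^{|S|}\delta(R,D)^2$ and $\theta^{|S|}\delta(R,D)$. Here we used $\delta\le1$ and $2|S|\le2^{|S|}$.

Summing over $S$ proves (A.3) and (A.4) with $\Theta_m=\mathbb E(1+\theta)^{|T_{m+1}|}$. This is finite, because the tree is dominated by a $\mathrm{Poisson}(b_+)$ branching process, whose iterated generating functions are finite everywhere.

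**Iteration.** Make the following choices in order.

- Choose $m_0$ with $C\kappa_{m_0}\le1/4$, and put $\delta_*=1/(4\Theta_{m_0})$.
- Choose $m_1$ with $C\kappa_{m_1}\le\delta_*/2$.
- Choose $j$ with $2^j\ge2\Theta_{m_1}$.

Suppose $\delta(R,D)\le\delta_*$. By (A.3), each block of $m_0+1$ further levels at least halves $\delta$. After $j$ such blocks, (A.4) with $m=m_1$ replaces $D$ by $2D+1$ and gives again a value at most $\delta_*$.

Start from $\delta(0,0)=0$, repeat this cycle $k$ times, and finish with $k$ more halvings. With $r_0=(j+1)(m_0+1)+m_1+1$, we get
$$\delta(r_0k,\ 2^k-1)\le2^{-k}\qquad\text{for all }k\ge1. \tag{A.6}$$

From now on, set
$$k=\Big\lfloor\frac{\log n}{5r_0\log(2+b_+)}\Big\rfloor,\qquad R=r_0k,\qquad D=2^k-1,\qquad c=\frac{\log2}{6r_0\log(2+b_+)} .$$
Then $(1+b_+)^R\le n^{1/5}$, and $D\ge n^c$ for large $n$.

**Truncating the environment.** Let $H^*$ be the projection of $e_{\sigma_o}-g^{(R)}$ onto $\mathcal V(R,D)$ under the posterior given levels $0,\dots,R$ of the environment. Let $\rho^*\le1$ be its conditional squared norm. For each fixed $\omega$, the coordinates of $H^*$ lie in $\mathcal V(R,D)$. Therefore
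$$\|H^*\|^2=\mathbb E\langle H^*,e_{\sigma_o}-g\rangle+\mathbb E\langle H^*,g-g^{(R)}\rangle\le\|H^*\|\big(\sqrt{\delta(R,D)}+\varepsilon_R\big).$$
By (A.6), $\mathbb E\rho^*=\|H^*\|^2\to0$.

**Conditioning in the graph.** Let $I$, $\partial$ and $O$ be the sets of nodes at distance less than $R$, equal to $R$ and greater than $R$ from node 1. Let $\mathsf T$ be the graph on $I\cup\partial$ formed by the edges that touch $I$. Let $\tau$ now denote its labeling, and put $W=\partial\cup O$.

Put $\alpha=(1-\eta)\alpha_0>0$. We may generate the observations by first declaring each node *blank* with probability $\alpha$, independently of $(\sigma,A)$. A blank node is unlabeled and has an attribute drawn from $Q_*$. The other nodes draw their observations from the residual laws.

Let $F$ be the set of blank nodes in $O$, and let $N$ be the vector of class counts of $\partial\cup F$. We condition on
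$$\mathcal C=(\mathsf T,\ y,\ X,\ F,\ \sigma_{O\setminus F},\ N).$$
This determines the vector $N^W$ of class counts of $W$. Let $\mathcal G$ be the $\mathcal C$-measurable event that $\mathsf T$ is a tree with at most $n^{1/4}$ nodes and
$$|F|\ge\alpha n/2,\qquad \big|N-|F|\nu\big|\le n^{2/3},\qquad |N^W-n\nu|\le n^{2/3}.$$
Lemma B.3, together with Chebyshev's inequality for the class counts of all nodes and of all blank nodes, gives $\mathbb P(\mathcal G)\to1$.

Let $N^\partial(\tau)$ be the class counts of $\partial$. On $\mathcal G$, the law of $\tau$ given $\mathcal C$ is proportional to
$$\prod_{v\in\mathsf T}\nu_{\tau_v}\ell_v(\tau_v)\prod_{uv\in\mathsf T}B_{\tau_u\tau_v}\ \cdot\ \mathbb P\big(\mathrm{Mult}(|F|,\nu)=N-N^\partial(\tau)\big)\ \cdot\prod_{\substack{uv\notin\mathsf T\\ uv\text{ touches }I}}\Big(1-\frac{B_{\sigma_u\sigma_v}}n\Big).$$
The last product depends only on $\tau$ and $N^W$. It equals $\exp\{-\sum_{v\in I}(B\nu)_{\tau_v}+O(n^{-1/12})\}$. Changing one boundary label multiplies the multinomial probability by $1+O(n^{-1/3})$, so that probability is constant in $\tau$ up to a factor $1+O(n^{-1/12})$.

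The factors that remain define the tree posterior $\mathbb P^*$ given $\mathsf T$ and its observations. Thus, uniformly on $\mathcal G$,
$$\mathbb P(\tau\mid\mathcal C)=\big(1+O(n^{-1/12})\big)\,\mathbb P^*(\tau). \tag{A.7}$$

**Conditioning preserves the degree.** Let $f\in\mathcal P_D$ and $H=\mathbb E[f\mid\mathcal C,\tau]$. We claim that on $\mathcal G$, for fixed $\mathcal C$, each coordinate of $H$ lies in $\mathcal V(R,D)$.

The coefficients of $f$ are $\mathcal C$-measurable, so it suffices to treat one pattern $(S,S_0,G)$. All pairs touching $I$ are known. If they contradict the pattern, its conditional probability is zero. Otherwise, its probability given $\mathcal C$ and all labels is a product of edge and non-edge probabilities inside $S\cap W$, multiplied by
$$\prod_{v\in S_0\cap W}\ \prod_{b=1}^K\Big(1-\frac{B_{\sigma_vb}}n\Big)^{N^W_b-|\{w\in S\cap W:\ \sigma_w=b\}|}.$$
Since $N^W$ and $\sigma_{O\setminus F}$ are fixed, this is a function of the labels on $S\cap\partial$ and $S\cap F$ only.

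Given $(\mathcal C,\tau)$, the labeling of $F$ is uniform among those with counts $N-N^\partial(\tau)$. A labeling of $S\cap F$ with class counts $(s_b)$ therefore has probability
$$\frac{\prod_b\big(N_b-N^\partial_b(\tau)\big)_{s_b}}{(|F|)_{|S\cap F|}},$$
where $(x)_s$ is the falling factorial. This is a polynomial of degree $|S\cap F|$ in the indicators $\mathbb 1\{\tau_v=b\}$, $v\in\partial$. The total degree is at most $|S\cap\partial|+|S\cap F|\le D$, which proves the claim.

**Conclusion.** Put $r=e_{\sigma_1}-\hat g_1^{(R)}$, so that $|r|\le\sqrt2$. On $\mathcal G$, the claim and (A.7) give
$$\big|\mathbb E[\langle f,r\rangle\mid\mathcal C]\big|=\big|\mathbb E[\langle H,r\rangle\mid\mathcal C]\big|\le\big(\sqrt{\rho^*}+O(n^{-1/12})\big)\big(\mathbb E^*|H|^2\big)^{1/2}.$$
By (A.7) and Jensen's inequality, $\mathbb E^*|H|^2\le2\,\mathbb E[|f|^2\mid\mathcal C]$ for large $n$. By Lemma B.3 and the truncation step, $\mathbb E[\rho^*\mathbb 1_{\mathcal G}]\to0$. Applying Cauchy–Schwarz on $\mathcal G$ and on its complement yields
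$$\sup_{f\in\mathcal P_{n^c},\ \|f\|\le1}\big|\mathbb E\langle f,\ e_{\sigma_1}-\hat g_1^{(R)}\rangle\big|\longrightarrow0. \tag{A.8}$$
Finally, $\|\hat g_1^{(R)}-\hat g_1^{(L)}\|\to\varepsilon_L$ by Lemma B.3 and martingale convergence. This proves the theorem. □

### A.2 Proofs of Theorem 4.2 and Corollary 4.3

**Lower bound.** Let $\eta$ be regular and $f\in\mathcal P_{n^c}$. If $\|f\|>2$, its error exceeds $1\ge M(\eta)$. Otherwise, expand the square around $\hat g_1^{(L)}$. Lemma B.3 gives $\mathbb E\langle\hat g_1^{(L)},e_{\sigma_1}-\hat g_1^{(L)}\rangle\to0$. By Theorem 4.1, uniformly in $f$,
$$\|f-e_{\sigma_1}\|^2\ge M_L(\eta)+\|f-\hat g_1^{(L)}\|^2-4\varepsilon_L-o(1).$$
Letting $L\to\infty$ proves the lower bound and the last assertion of part (a).

**Upper bound.** This step holds for every $\eta$. Fix $L$ and $s$. Let $t$ range over the trees with nodes in $[n]$, root 1, depth at most $L$ and at most $s$ nodes. Write $A^t=\prod_{uv\in t}A_{uv}$. Let $Y_t$ count the edges outside $t$ that touch a node of $t$ of depth less than $L$. Define
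$$f_s=\sum_tg^{(L)}(t,y)\,A^t\,\mathbb 1\{Y_t=0\}.$$
This equals $\hat g_1^{(L)}$ if the depth-$L$ exploration is a tree with at most $s$ nodes, and zero otherwise. Hence $\limsup_n\|f_s-\hat g_1^{(L)}\|^2\le(1+b_+)^L/s$.

Replace $\mathbb 1\{Y_t=0\}$ by $\sum_{j<J}(-1)^j\binom{Y_t}j$, obtaining $f_{s,J}\in\mathrm{Poly}_{s+J}$. By the Bonferroni inequalities, each replacement has error at most $\binom{Y_t}J\le2^{-J}3^{Y_t}$. Therefore
$$\|f_s-f_{s,J}\|^2\le4^{-J}\sum_{t,t'}\mathbb E\big[A^tA^{t'}3^{Y_t+Y_{t'}}\big].$$
Suppose $t\cup t'$ has $h+1$ nodes. It is connected, so it has at least $h$ edges. Given the labels, the number of other edges touching it is independent of $A^tA^{t'}$ and is dominated by $\mathrm{Bin}(2sn,b_+/n)$. The summand is thus $O_s(n^{-h})$, and there are $O_s(n^h)$ such pairs, with $h<2s$.

Hence $\|f_s-f_{s,J}\|^2=O_s(4^{-J})$ uniformly in $n$. Choosing $L$, then $s$, then $J$ large gives a polynomial of fixed degree whose limiting error is arbitrarily close to $M(\eta)$. This completes part (a).

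**Arbitrary label fractions.** If $\eta<\eta'$, observations at fraction $\eta$ can be produced from those at fraction $\eta'$ by hiding labels with independent coins, which we add to $X$. This changes neither degree nor order. For each regular $\eta'>\eta$ there is therefore $c>0$ such that, at fraction $\eta$,
$$\liminf_n\mathrm{MMSE}(\mathcal P_{n^c})\ge M(\eta').$$
Letting $\eta'\downarrow\eta$ through regular values proves part (b), since a monotone function has only countably many jumps.

If $\eta<\eta_*(\epsilon)$, choose a regular $\eta'\in(\eta,\eta_*(\epsilon))$, for which $M(\eta')\ge\epsilon$. If $\eta>\eta_*(\epsilon)$, then $M_L(\eta)<\epsilon$ for large $L$. This proves Corollary 4.3. □

### A.3 Proof of Proposition 4.4

Put $b=\sqrt K$, so that $(Bg)_a=Kb(1+g_a)$.

**(a)** Let $s_t=1-M_t(\eta)=\mathbb E|g^{(t)}|^2=\mathbb E\,g^{(t)}_{\sigma_o}$. By symmetry, condition on $\sigma_o=1$. Let $\Lambda_a$ be the likelihood, under root label $a$, of the depth-$t$ environments of the children. If the root is unlabeled, convexity gives
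$$g^{(t+1)}_1=\frac{\Lambda_1}{\sum_a\Lambda_a}\le\frac1{K^2}\sum_a\frac{\Lambda_1}{\Lambda_a}.$$
For Poisson processes with intensities $\lambda_1$ and $\lambda_a$, the likelihood ratio has mean $\exp\int(\lambda_1-\lambda_a)^2/\lambda_a$ under the first law. By (A.1), this mean is at most
$$\exp\big\{Kb\,\mathbb E(g_1^{(t)}-g_a^{(t)})^2\big\}\le e^{2bs_t},$$
where the expectation is under $\mathsf P$. Thus $s_{t+1}\le\eta+e^{2bs_t}/K$, and $s_0\le\eta+1/K$.

Suppose $s_t\le\log K/(4b)$. Then $s_{t+1}\le\log K/(8b)+1/b\le\log K/(4b)$ once $\log K\ge8$. Induction proves (a).

**(b)** The numbers of labeled children in the different classes are independent Poisson variables. The mean is $2\eta b$ for the root's class and $\eta b$ for each other class. By a Chernoff bound, their plurality vote errs with probability at most $K\exp\{-(\sqrt2-1)^2\eta b\}\le1/K$. Its one-hot vector has squared error at most $2/K$.

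**(c)** We use a first-moment argument in the spirit of Banks et al. (2016). Among partitions into $K$ parts with sizes within one of $n/K$, choose one with the most internal edges.

Let $n_{ka}$ count the nodes of class $a$ in part $k$, and put $\Omega=K\sum_{k,a}(n_{ka}/n)^2$. Given $\sigma$, the number of internal edges has mean $\frac{nb}2(1+\Omega+o(1))$. By Bernstein's inequality and a union bound over $K^n$ partitions, all deviations from the mean are $O(n\sqrt{b\log K})$ with probability $1-o(1)$.

With probability $1-o(1)$, some partition has $\Omega=1-o(1)$. The chosen one therefore has $\Omega\ge1-O(\sqrt{\log K/b})$. Also $\Omega\le(1+o(1))\sum_k\max_an_{ka}/n$. The labeled set is independent of $(\sigma,A)$, so naming each part by its most frequent revealed label gives accuracy $\sum_k\max_an_{ka}/n-o(1)$ with probability $1-o(1)$. □

### A.4 Proofs of Corollaries 4.5 and 4.6

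**Corollary 4.5.** Take a subsequence that realizes the limit superior and along which $(f_n,e_{\sigma_1},\hat g_1^{(R)})$ converges in law to some $(f,e,g)$. Here $g$ has the law of the tree posterior.

Each fixed monomial in the coordinates of $f_n$ has order $o(n^c)$ and bounded norm. By (A.8) and uniform integrability, every moment of the signed measure $E\mapsto\mathbb E[(e_a-g_a)\mathbb 1\{f\in E\}]$ vanishes, where $e_a$ here denotes the $a$th coordinate of $e$. This measure has an exponential moment, so its Fourier transform is analytic and hence zero.

Therefore $\mathbb E\langle\varphi(f),e\rangle=\mathbb E\langle\varphi(f),g\rangle\le\mathbb E\max_ag_a$. Passing to the limit requires only that $\varphi$ be almost surely continuous at $f$. This covers the argmax when there are no ties. □

**Corollary 4.6.** Reveal labels at a regular fraction $\eta>0$, which $f=f_n$ ignores. Fix $L$. Let $\bar g_1$ be $\hat g_1^{(L)}$, set to zero if the radius-$L$ neighborhood has more than $\log n$ nodes. Then $\|\bar g_1-\hat g_1^{(L)}\|\to0$. With $x=\mathbb 1\{\sigma_1=\sigma_2\}$,
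$$x-\langle\bar g_1,\hat g_2^{(L)}\rangle=\langle e_{\sigma_2},\,e_{\sigma_1}-\bar g_1\rangle+\langle\bar g_1,\,e_{\sigma_2}-\hat g_2^{(L)}\rangle .$$
For the second term, apply Theorem 4.1 at node 2 to $f\bar g_1$.

For the first term, apply it at node 1 to $\eta^{-1}f\,e_{\sigma_2}\mathbb 1\{2\in\mathcal L\}$, which has norm $\|f\|/\sqrt\eta$. Forcing node 2 to be labeled changes $\hat g_1^{(L)}$ only when the two nodes are within distance $L$, an event of probability $o(1)$. Together these give
$$|\mathbb E[fx]|\le\Big(\big\|\langle\bar g_1,\hat g_2^{(L)}\rangle\big\|+(1+\eta^{-1/2})\varepsilon_L+o(1)\Big)\|f\| .$$
By Lemma B.3, the first norm tends to $\|\mathbb E\,g^{(L)}g^{(L)\top}\|_F$. Let $L\to\infty$ and then $\eta\downarrow0$ through regular values. We get $|\mathbb E[fx]|\le(\|\Gamma(0+)\|_F+o(1))\|f\|$. Since $\mathbb Ex^2=|\nu|^2$, expanding $\mathbb E(f-x)^2$ finishes the proof. □

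## B Auxiliary Lemmas

**Lemma B.1.** *If $\eta$ is regular, then $\sum_m\kappa_m<\infty$.*

*Proof.* Fix $k$, and let $T_{\le k}$ be the union of levels $0,\dots,k$. In addition to $\omega$, reveal each label in $T_{\le k}$ independently with probability $s$. This is no more informative than label fraction $\eta+s$.

Given $\omega$ and the newly revealed set, the conditional error does not increase. It drops by exactly $J_v$ if that set is $\{v\}$. Hence
$$M(\eta)-M(\eta+s)\ge s\,\mathbb E\Big[(1-s)^{|T_{\le k}|}\sum_{v\in T_{\le k}}J_v\Big].$$
Divide by $s$ and let $s\downarrow0$. By monotone convergence, $\sum_{m\le k}\kappa_m$ is at most the finite limit inferior in the definition of regularity, which does not depend on $k$. □

**Lemma B.2.** *For every measurable $\phi\ge0$,*
$$\mathbb E\sum_{w\in T_{m+1}}J_{p(w)}\,\phi(\omega_w)\le b_+\beta^2\,\kappa_m\int\phi\,d\mathsf P .$$

*Proof.* We have $J_v=\frac12\sum_{a,a'}\pi_v(a)\pi_v(a')|q_v(a)-q_v(a')|^2$. Attach to $v$ one more child, with environment $\omega'$. By the Markov property, this leaves $q_v(a)$ unchanged. It reweights $\pi_v(a)$ in proportion to $(Bg(\omega'))_a\in[b_-,b_+]$. So $J_v$ grows by a factor of at most $\beta^2$.

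The Mecke formula states that a Poisson process $\Xi$ with intensity $\lambda$ satisfies $\mathbb E\sum_{x\in\Xi}h(x,\Xi)=\int\mathbb E\,h(x,\Xi+\delta_x)\,\lambda(dx)$ for $h\ge0$. Condition on the tree and its labels down to level $m$. By (A.1), the environments of the children of each $v\in T_m$ form independent Poisson processes, with intensities at most $b_+\mathsf P$. Apply the formula to each of them and sum over $v$. □

**Lemma B.3.** *Suppose $(1+b_+)^R\le n^{1/5}$. The graph $\mathsf T$ of Appendix A.1, with its labels and observations, can be coupled with levels $0,\dots,R$ of the limiting tree so that, with probability $1-o(1)$, they agree and have at most $n^{1/4}$ nodes. For fixed $R$, the explorations from nodes 1 and 2 can be coupled in this way with two independent trees.*

*Proof.* This standard fact follows from a direct count. The expected size of the truncated tree is at most $(1+b_+)^R$, so it has at most $n^{1/4}$ nodes with probability $1-o(1)$.

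Fix a rooted tree of depth at most $R$ with $t\le n^{1/4}$ nodes, a labeling $\tau$ of it, and a placement of its nodes in $[n]$ with root 1. Let $I$ be its nodes of depth less than $R$. Each outside node independently has no edge to $I$ with probability $1-n^{-1}\sum_{v\in I}(B\nu)_{\tau_v}+O(t^2/n^2)$. The exploration therefore produces this labeled tree with probability
$$\big(1+O(t^2/n)\big)\,n^{-(t-1)}\prod_v\nu_{\tau_v}\prod_{uv}B_{\tau_u\tau_v}\prod_{v\in I}e^{-(B\nu)_{\tau_v}} .$$
There are $(1+O(t^2/n))\,n^{t-1}/|\mathrm{Aut}|$ distinct placements, where $\mathrm{Aut}$ is the group of automorphisms that preserve the root and the labels. The product of these two quantities is $1+o(1)$ times the probability of the same labeled tree under the branching process.

The two laws are thus at total variation distance $o(1)$, and the observations are drawn from the same kernel. The same count for two disjoint trees proves the last statement. □
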